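# Sharp Robustification of Nonlinear Filters: the Cost of Truncating the Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract:** Le Gland and Oudjane approximate the optimal filter of a pseudo–mixing signal, uniformly in time, by a "robust" filter whose likelihood is truncated at a level $\Delta$. Their error bound is of order $\alpha/\varepsilon^4$, where $\alpha$ is the probability that the observation noise exceeds $\Delta$ and $\varepsilon$ is the mixing constant at that scale. We reduce it to $\alpha\log(1/\varepsilon)$, and to $\alpha\log\log(1/\varepsilon)$ under their assumption of accurate observations. The result extends to a larger class of signals, which allows Gaussian signal noise. Matching lower bounds give the exact tail condition for uniform convergence. Truncating periodically, rather than at every step, removes all tail conditions and gives an error between $2\alpha$ and $5\alpha$. Almost sure convergence holds as soon as the truncation probabilities are summable.

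**Key-words:** nonlinear filter, robustification, truncation, pseudo–mixing, nonergodic signal, uniform approximation.

## 1 Introduction

An approximate filter commits an error at every step, so its long–time accuracy depends on how fast errors are forgotten. For mixing signals they are forgotten exponentially fast, as shown by Atar and Zeitouni [1] and by Del Moral and Guionnet [5]. To reach nonergodic signals, Le Gland and Oudjane [12] set the likelihood to zero at the states that would require an observation noise larger than $\Delta$. If the signal is pseudo–mixing, the resulting "robust" filter $\mu_n^\Delta$ is exponentially stable. Their main result [12, Theorems 5.4 and 5.6] compares it with the optimal filter $\mu_n$, in mean and almost surely. In mean it reads

$$\mathcal E(\Delta):=\sup_{n}\mathbb E\|\mu_n^\Delta-\mu_n\|\le 6\Big(1+\frac{2}{\varepsilon^4\log 3}\Big)\,\alpha(\Delta).\tag{1}$$

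Here $\alpha$ is the tail of the observation noise, and $\varepsilon$ is the mixing constant on the truncation sets. The bound is useful only if $\alpha(\Delta)=o(\varepsilon^4)$, which is a signal–to–noise condition.

Oudjane and Rubenthaler [13], Crisan and Heine [2], and Heine and Crisan [9] carried the method beyond pseudo–mixing kernels, again for sufficiently accurate observations. For the forgetting of a single initial error, this restriction was removed by van Handel [14] and by Douc, Gassiat, Landelle and Moulines [7]. Later work on repeated errors addresses other situations. Crisan, López-Yela and Míguez [3] obtain uniform approximations by also reshaping the transition kernel, on sets that must carry most of the optimal filter. Kleptsyna and Veretennikov [11] assume a recurrent signal and bounded likelihood ratios between the two models. González et al. [8] keep the likelihood exact. Del Moral and Gerber [4] allow unstable signals, under a condition on the observations which data drawn from the model satisfy only on finite horizons. To our knowledge, it was not known whether the robust filter needs a signal–to–noise condition, nor what the order of its error is.

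We prove the following.

- The factor $\varepsilon^{-4}$ in (1) can be replaced by a recovery time $T(\Delta)$, of order at most $\log(1/\varepsilon)$, and at most $\log\log(1/\varepsilon)$ under the assumptions of [12]. The theorem holds under a weaker form of pseudo–mixing, and covers Gaussian noises with any signal–to–noise ratio (Theorem 5.2).
- If the likelihood is truncated only once every $O(T(\Delta))$ steps, the error is at most $5\alpha(\Delta)$, whatever the observation noise. For pseudo–mixing signals this filter is still exponentially stable (Theorem 5.4).
- With varying levels, almost sure convergence needs only $\sum_n\alpha(\Delta_n)<\infty$ (Theorem 5.5).
- These results are sharp (Section 6). On the line, for direct observation in a noise with bounded symmetric unimodal density, $\mathcal E(\Delta)\to0$ for all pseudo–mixing signals if and only if $\alpha(\Delta)=o(\Delta^{-1}\log\Delta)$. In the scalar linear Gaussian model, $\mathcal E(\Delta)$ is of exact order $\alpha(\Delta)\log\Delta$.

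The proof does not sum local errors. We condition on the last time at which the noise exceeded the truncation level, in the manner of the side–information arguments of information theory. After that time the truncated model is correctly specified, and it remains to find how long its filter takes to recover. For this we use two conditionally independent copies of the signal, a device due to Kleptsyna and Veretennikov [10] and developed in [6, 7]. We restart the comparison of the two copies along a decreasing sequence of scales, so that a mixing constant is needed only at one fixed scale.

Section 2 sets up the model. Section 3 introduces weakly pseudo–mixing signals and the recovery time. The recovery estimate is proved in Section 4, the approximation theorems in Section 5, and the lower bounds in Section 6.

## 2 Signal and observation model

The signal $\{X_n,\,n\ge0\}$ is a Markov chain in $E=\mathbb R^m$ with initial law $\mu_0$ and kernel $Q$. We observe
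$$Y_n=h(X_n)+V_n\in\mathbb R^d,\qquad n\ge1,$$
where the $V_n$ are i.i.d. with density $g$ and independent of the signal. Put
$$\alpha(r)=\mathbb P[\,|V_1|>r\,],\qquad C(y,r)=\{x:|y-h(x)|\le r\},\qquad \Psi_n(x)=g(Y_n-h(x)).$$
The function $\alpha$ is continuous, and $\alpha(\infty)=0$. We write $\Psi\cdot\mu$ for the probability measure proportional to $\Psi\mu$, and $\|\cdot\|$ for the total variation norm, so that singular probability measures are at distance 2. The optimal filter $\mu_n=\mathbb P[X_n\in\cdot\mid Y_{1:n}]$ satisfies $\mu_n=\Psi_n\cdot(Q\mu_{n-1})$.

Given levels $\Delta_n\in(0,\infty]$, let $C_n=C(Y_n,\Delta_n)$ and $\Psi_n^\Delta=\mathbf 1_{C_n}\Psi_n$. The robust filter of [12] is
$$\mu_n^\Delta=\Psi_n^\Delta\cdot(Q\mu_{n-1}^\Delta),\qquad \mu_0^\Delta=\mu_0.\tag{2}$$
The same recursion started from an arbitrary law $\mu_0'$ gives $\mu_n'^\Delta$. We call $n$ an *outlier* if $|V_n|>\Delta_n$, that is, if $X_n\notin C_n$.

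The normalizing constant in (2) is a.s. finite, since it is Lebesgue integrable as a function of $Y_n$. If it vanishes, we *skip* the observation and set $\mu_n^\Delta=Q\mu^\Delta_{n-1}$.

**Definition 2.1 (Pseudo–mixing [12]).** *$Q$ is pseudo–mixing if for each $D>0$ there is $\varepsilon(D)\in(0,1]$ such that every set $C$ of diameter at most $D$ admits a measure $\lambda_C$ with*
$$\varepsilon(D)\,\lambda_C\le Q(x,\cdot)\le\varepsilon(D)^{-1}\lambda_C,\qquad x\in C.$$

The assumptions of [12] are the following.

- **A1.** $Q$ is pseudo–mixing.
- **A2.** The sets $C(y,r)$ are compact, with diameter at most $D(r)<\infty$ for all $y$.
- **A3.** $\alpha(r)=o(\varepsilon^4(D(r)))$ as $r\to\infty$.
- **A4.** A positivity condition, which ensures that no observation is skipped.

In (1), $\varepsilon=\varepsilon(D(\Delta))$. We record two elementary facts. The second is the classical contraction argument of [5].

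**Lemma 2.2.** *Suppose that no observation is skipped. Then $\mathbb E\|\mu_n^\Delta-\mu_n\|\ge2\alpha(\Delta_n)$. Under A1 and A2,*
$$\|\mu_n^\Delta-\mu_n'^\Delta\|\le2\prod_{1\le k<n,\ \Delta_k<\infty}\big(1-\varepsilon^2(D(\Delta_k))\big).$$

**Proof of Lemma 2.2.** The first claim follows from $\mu_n^\Delta(C_n^c)=0$ and $\mathbb E[\mu_n(C_n^c)]=\alpha(\Delta_n)$.

For the second, fix $Y_{1:n}$ and let $\beta_{k+1}(z)$ be the truncated likelihood of $Y_{k+1:n}$ given $X_{k+1}=z$. Both filters are time–$n$ laws of Markov chains with the same transitions $\beta_{k+1}\cdot Q(x,\cdot)$. Both chains lie in $C_k$ at time $k\ge1$. From $C_k$, the transition dominates $\varepsilon^2(D(\Delta_k))\,(\beta_{k+1}\cdot\lambda_{C_k})$. □

## 3 Weakly pseudo–mixing signals

Pseudo–mixing bounds the ratio of $Q(x,\cdot)$ and $Q(x',\cdot)$ uniformly. We only need an integrated bound.

**Definition 3.1 (Weak pseudo–mixing).** *$Q$ is weakly pseudo–mixing, with exponent $\theta\in(0,1]$ and profile $\Lambda:(0,\infty)\to[0,\infty)$, if for each $D>0$ there are a Markov kernel $K_D$ and a measurable function $M_D:E\times E\to[1,\infty)$ such that, whenever $|x-x'|\le D$,*
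$$\frac{Q(x,dz)}{M_D(x,z)}\le Q(x',dz)\le e^{\Lambda(D)}K_D(x,dz),\qquad \int M_D^\theta(x,z)\,Q(x,dz)\le e^{\theta\Lambda(D)}.\tag{3}$$

In particular, the measures $Q(x,\cdot)$ are all equivalent.

**Example 3.2.** A pseudo–mixing kernel satisfies $Q(x,\cdot)\le\varepsilon^{-2}(D)\,Q(x',\cdot)$ for $|x-x'|\le D$. Hence (3) holds with $\theta=1$, $K_D=Q$, $M_D=e^{\Lambda(D)}$ and
$$\Lambda(D)=2\log(1/\varepsilon(D)).$$
Cutting the segment $[x,x']$ into $\lceil D\rceil$ equal pieces shows that $\Lambda(D)=2\lceil D\rceil\log(1/\varepsilon(1))$ is also admissible. Thus every pseudo–mixing kernel has a profile of at most linear growth.

**Example 3.3.** Let $p>0$, and suppose that $Q$ has a density satisfying
$$c_1e^{-b_1|z-f(x)|^p}\le q(x,z)\le c_2e^{-b_2|z-f(x)|^p},\qquad |f(x)-f(x')|\le a(1+|x-x'|),$$
with positive constants. For $|x-x'|\le D$, put $w=z-f(x)$, $w'=z-f(x')$ and $R=a(1+D)$. Then $|w'|^p\le2^p(|w|^p+R^p)$, and the same holds with $w$ and $w'$ exchanged. So (3) holds with
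$$M_D=\frac{c_2}{c_1}\,e^{2^pb_1(|w|^p+R^p)},\qquad K_D(x,dz)\propto e^{-2^{-p}b_2|w|^p}dz,\qquad\theta=\min\Big(1,\frac{b_2}{2^{p+1}b_1}\Big),$$
and $\Lambda(D)=O(1+D^p)$. The case $p=2$ contains Gaussian signal noise, with a state–dependent covariance that is bounded and uniformly elliptic. No ergodicity is involved.

Throughout Sections 3 to 5 we make the following two assumptions, which are weaker than A1 and A2.

**Assumption B1.** $Q$ is weakly pseudo–mixing.

**Assumption B2.** For each $r>0$, the sets $C(y,r)$ have diameter at most $D(r)\in(0,\infty)$ for all $y$.

Fix $r_0$ with $\alpha(r_0)=1/16$, and put
$$L(r)=\Lambda(D(r)),\qquad A(r)=\log(1/\alpha(r)),$$
with the convention $1/\infty=0$. Informally, an error at scale $r$ costs $L(r)$ in log–likelihood, and each observation repays $A(r')$ as long as the error exceeds the scale $r'$. This suggests the next definition.

**Definition 3.4 (Recovery time).** *A ladder for $r\ge r_0$ is a sequence $r_0\le r_1\le\dots\le r_J=r$ with $J\ge1$. Its cost is*
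$$\sum_{j=1}^J\Big(1+\frac{L(r_j)}{A(r_{j-1})}\Big).$$
*The recovery time $T(r)\ge1$ is the infimum of these costs.*

**Lemma 3.5.**

*(i) $T(r)\le1+L(r)$.*

*(ii) If $L(r)=O(A(r))$ as $r\to\infty$, then $T(r)=O(\log(2+L(r)))$.*

*(iii) If $L(r)=O(r^p)$ and $\alpha(r)=O(r^{-\beta})$ with $p,\beta>0$, then $T(r)=O(r^p/\log r)$.*

**Proof of Lemma 3.5.** Use the ladder $(r_0,r)$ for (i), and $(r_0,\sqrt r,r)$ for (iii).

For (ii), let $L\le bA$ on $[u_0,\infty)$, where $b>0$ and $u_0\ge r_0$, and let $r\ge u_0$. If $A(u_0)=\infty$, the ladder $(r_0,u_0,r)$ has bounded cost. Otherwise let $u_j$ be the first point of $[u_0,\infty)$ where $A=2^jA(u_0)$. Let $J$ be the largest $j$ with $A(u_j)\le\max(A(u_0),L(r)/b)$. Then $u_J\le r$ and $J=O(\log(2+L(r)))$. In the ladder $(r_0,u_0,\dots,u_J,r)$, every step after the first costs at most $1+2b$. □

## 4 Recovery from an error in the initial condition

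In this section the model is an auxiliary one. The signal has kernel $Q$ and starts from a point $x$. The noises $V_i$ are independent of each other and of the signal, and have densities $g_i$ such that
$$\int_{|v|>r}g_i(v)\,dv\le\alpha(r)\qquad\text{for all }r>0.\tag{4}$$
We write $\mathbb P_x$ for its law, $\pi_t^\nu$ for its filter initialized with $\nu$, and $\pi_t^x$ when $\nu=\delta_x$.

Let $Z^\nu$ be the likelihood of $Y_{1:t}$ under the initial law $\nu$. It is $\mathbb P_x$–a.s. finite, since it is a probability density in $Y_{1:t}$. It is $\mathbb P_x$–a.s. positive, since $Q\nu$ and $Q(x,\cdot)$ are equivalent. So $\pi_t^\nu$ is well defined.

**Proposition 4.1.** *There are constants $\kappa_0,c_0>0$, depending only on $\theta$ and $L(r_0)$, with the following property. If $r\ge r_0$ and $\nu$ is carried by $\{x':|x'-x|\le D(r)\}$, then*
$$\mathbb E_x\|\pi_t^x-\pi_t^\nu\|\le\kappa_0\,e^{-c_0t}\qquad\text{for all }t\ge64\,T(r).$$

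Thus the size of the initial error affects the delay, but not the subsequent rate or the constant.

Fix $t$. Given $(X_{0:t},Y_{1:t})$, draw a second path $X'_{0:t}$ from the posterior law
$$\frac1{Z^\nu}\,\nu(dx'_0)\prod_{i=1}^tQ(x'_{i-1},dx'_i)\,g_i(Y_i-h(x'_i)),$$
and put $V_i'=Y_i-h(X_i')$. Given $Y_{1:t}$, the two paths are independent, with terminal laws $\pi_t^x$ and $\pi_t^\nu$. Set
$$M=M_{D(r_0)},\qquad M_*=16^{1/\theta}e^{L(r_0)},\qquad\eta=\frac1{2M_*^2},\qquad\gamma=\frac\theta{1+\theta}.$$
Let $\chi(u,u',z,z')$ be the indicator of
$$|u-u'|\le D(r_0),\qquad M(u,z)\le M_*,\qquad M(u',z')\le M_*,$$
and let $\chi_i=\chi(X_{i-1},X'_{i-1},X_i,X_i')$. The first lemma is a variant of the pair–chain inequality of [10, 6, 7].

**Lemma 4.2.** $\ \mathbb E_x\|\pi_t^x-\pi_t^\nu\|\le2\,\mathbb E_x\prod_{i=1}^t(1-\eta\chi_i)$.

The second lemma says that once $X'$ has come close to $X$, events that are rare for the model are also rare for the future of $X'$.

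**Lemma 4.3.** *Let $0\le k<t$. Let $B$ be a measurable set such that $(X_i,V_i)_{k<i\le t}\in B$ has probability at most $\beta$, whatever the value of $X_{k+1}$. Then for all $D>0$,*
$$\mathbb P_x\big[\,|X_k-X'_k|\le D,\ (X'_i,V'_i)_{k<i\le t}\in B\,\big]\le\big(e^{2\Lambda(D)}\beta\big)^\gamma.$$

**Proof of Lemma 4.2.** On $E^2$, consider the kernels $\bar Q=Q\otimes Q$ and $\Sigma=\eta\chi\bar Q$. Let $\Sigma^\dagger$ be obtained from $\Sigma$ by exchanging the two arrival points. If $|u-u'|\le D(r_0)$, then (3) gives
$$\mathbf 1_{(M(u,z')\le M_*)}\,Q(u,dz')\le M_*\,Q(u',dz'),\qquad \mathbf 1_{(M(u',z)\le M_*)}\,Q(u',dz)\le M_*\,Q(u,dz).$$
Hence $\Sigma^\dagger\le\bar Q/2$. Also $\Sigma\le\bar Q/2$, so the kernel $N=\bar Q-\Sigma-\Sigma^\dagger$ satisfies $0\le N\le(1-\eta\chi)\bar Q$. If $\Phi$ is bounded and antisymmetric on $E^2$, then $\bar Q\Phi=N\Phi$, and $\bar Q\Phi$ is again antisymmetric.

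Fix $Y_{1:t}$ and a function $\phi$ with $|\phi|\le1$. Put $\Phi(z,z')=\phi(z)-\phi(z')$, and let $\bar\Psi_i$ denote multiplication by the symmetric function $g_i(Y_i-h(z))\,g_i(Y_i-h(z'))$. Replacing $\bar Q$ by $N$ from right to left, we get
$$Z^{\delta_x}Z^\nu\,|\langle\pi_t^x-\pi_t^\nu,\phi\rangle|=|\langle\delta_x\otimes\nu,\ \bar Q\bar\Psi_1\cdots\bar Q\bar\Psi_t\Phi\rangle|\le2\,\langle\delta_x\otimes\nu,\ N\bar\Psi_1\cdots N\bar\Psi_t1\rangle.$$
(If the $\bar\Psi_i$ are unbounded, apply this to $\min(\bar\Psi_i,j)$ and let $j\to\infty$.) After division by $Z^{\delta_x}Z^\nu$, the right side is at most $2\,\mathbb E_x[\prod_i(1-\eta\chi_i)\mid Y_{1:t}]$. Take the supremum over $\phi$, and then expectations. □

**Proof of Lemma 4.3.** Write $Y=Y_{k+1:t}$. Let $\lambda(z,y)$ be the density of $Y$ given $X_{k+1}=z$. Let $\lambda_B(z,y)$ be the same path integral restricted to $B$, so that $\int\lambda_B(z,y)\,dy\le\beta$. Define
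$$\ell(u,y)=\int Q(u,dz)\,\lambda(z,y),\quad \underline\ell(u,y)=\int\frac{Q(u,dz)}{M_D(u,z)}\,\lambda(z,y),\quad b(u,y)=\int K_D(u,dz)\,\lambda_B(z,y).$$
Given $(X_{0:t},Y_{1:t},X'_{0:k})$, the probability that $(X_i',V_i')_{k<i\le t}\in B$ is
$$\frac{\int Q(X_k',dz)\,\lambda_B(z,Y)}{\ell(X_k',Y)}.$$
On $\{|X_k-X_k'|\le D\}$, (3) bounds this by
$$\min\Big(1,\ e^{\Lambda(D)}\frac{b(X_k,Y)}{\underline\ell(X_k,Y)}\Big)\le e^{\gamma\Lambda(D)}\Big(\frac b\ell\Big)^\gamma\Big(\frac\ell{\underline\ell}\Big)^\gamma,\tag{5}$$
where all functions are evaluated at $(X_k,Y)$. This bound no longer involves $X'$.

Given $X_k$, the density of $Y$ is $\ell(X_k,\cdot)$, so $\mathbb E_x[b/\ell]\le\beta$. By the Bayes formula, $\underline\ell/\ell=\mathbb E_x[1/M_D(X_k,X_{k+1})\mid X_k,Y]$. Jensen's inequality and (3) then give $\mathbb E_x[(\ell/\underline\ell)^\theta]\le e^{\theta\Lambda(D)}$. Since $\gamma=\theta(1-\gamma)$, Hölder's inequality bounds the expectation of (5) by $e^{\gamma\Lambda(D)}\beta^\gamma e^{\gamma\Lambda(D)}$. □

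**Proof of Proposition 4.1.** *Step 1: choice of the ladder.* Take a ladder for $r$ of cost at most $\frac32T(r)$, and thin it as follows. Keep $r_0$. Having kept $r_i$ with $i<J$, keep next the first $r_j$, $j>i$, with $A(r_j)\ge2A(r_i)$, or $r_J$ if there is none. Then $A(r_{j-1})\le2A(r_i)$, so the new step into $r_j$ costs at most twice the old one. After relabelling, the ladder has cost at most $3T(r)$ and satisfies
$$\sum_{j=1}^J\frac1{A(r_{j-1})}\le\frac2{\log16}<1.$$
Put
$$n_j=1+\Big\lfloor\frac{8L(r_j)+t/8}{A(r_{j-1})}\Big\rfloor,\qquad s_j=\sum_{i>j}n_i.$$
Then $J\le s_0\le24\,T(r)+t/8\le t/2$.

*Step 2: descent.* Let $H_j$ be the event that $|X_k-X_k'|\le D(r_j)$ for some $k\le s_j$. The event $H_J$ holds a.s., with $k=0$.

On $H_j\setminus H_{j-1}$ there is $k\le s_j$ such that $|X_k-X_k'|\le D(r_j)$ and $|X_i-X_i'|>D(r_{j-1})$ for all $k<i\le k+n_j$. By B2, at each such $i$ one of $|V_i|$ and $|V_i'|$ exceeds $r_{j-1}$. So one of the two sequences exceeds $r_{j-1}$ at least $n_j/2$ times in this interval. By (4) and $\alpha(r_{j-1})\le1/16$, the probability that $V$ does so is at most
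$$2^{n_j}\alpha(r_{j-1})^{n_j/2}\le\alpha(r_{j-1})^{n_j/4}\le e^{-2L(r_j)-t/32}.$$
By Lemma 4.3, the probability that $V'$ does so while $|X_k-X'_k|\le D(r_j)$ is at most $e^{-\gamma t/32}$. Summing over at most $t$ values of $k$ and at most $t/2$ values of $j$ yields
$$\mathbb P_x[H_0^c]\le t^2e^{-\gamma t/32}.$$

*Step 3: coupling at the scale $r_0$.* Let $I=\{i:t/2+2\le i\le t\}$. Since $t\ge64$, we have $|I|\ge t/4$. Call $i\in I$ *bad* for $(X,V)$ if $|V_{i-1}|>r_0$ or $M(X_{i-1},X_i)>M_*$. Let $B$ be the set of paths with at least $|I|/4$ bad indices.

Given $X_{0:i-1}$ and $V_{1:i-2}$, the index $i$ is bad with probability at most $1/16+1/16$, by (4), (3) and Markov's inequality. The number of bad indices is therefore dominated by a binomial variable with parameters $|I|$ and $1/8$. By Hoeffding's inequality, $B$ has probability at most $e^{-|I|/32}\le e^{-t/128}$. For every $k\le t/2$, this bound holds whatever the value of $X_{k+1}$. Lemma 4.3 thus gives
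$$\mathbb P_x[H_0,\ (X',V')\in B]\le t\,e^{2\gamma L(r_0)}e^{-\gamma t/128}.$$
If neither $(X,V)$ nor $(X',V')$ is in $B$, at least $t/8$ indices of $I$ are bad for neither. At these indices $\chi_i=1$, by B2. By Lemma 4.2,
$$\tfrac12\,\mathbb E_x\|\pi_t^x-\pi_t^\nu\|\le t^2e^{-\gamma t/32}+e^{-t/128}+t\,e^{2\gamma L(r_0)}e^{-\gamma t/128}+(1-\eta)^{t/8}.\qquad\square$$

## 5 Approximation of the optimal filter by the "robust" filter

We return to the model of Section 2, under B1 and B2 only. For $r\in[r_0,\infty]$, let $\varphi_r(t)=\kappa_0e^{-c_0t}$ if $r<\infty$ and $t\ge64\,T(r)$, and $\varphi_r(t)=2$ otherwise. The constants $\kappa_1,\kappa_2$ below depend only on $\theta$ and $L(r_0)$.

**Proposition 5.1.** *Let $\Delta_k\in[r_0,\infty]$ for all $k$. Put $\delta_{k,n}=\min_{k<l\le n}\varphi_{\Delta_l}(n-l)$ for $0\le k<n$, and $\delta_{n,n}=2$. Then for any initial law $\mu_0'$,*
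$$\mathbb E\|\mu_n'^\Delta-\mu_n\|\le\delta_{0,n}\,\mathbf 1_{(\mu_0'\ne\mu_0)}+\sum_{k=1}^n\alpha(\Delta_k)\,\delta_{k,n}.$$

For a constant level, this gives the main result.

**Theorem 5.2.** *If $\Delta_k=\Delta\in[r_0,\infty)$ for all $k$, then*
$$\mathcal E(\Delta)=\sup_n\mathbb E\|\mu_n^\Delta-\mu_n\|\le\big(128\,T(\Delta)+\kappa_1\big)\,\alpha(\Delta).$$
*For any initial law $\mu_0'$ and any $n\ge64\,T(\Delta)+1$, the same bound holds for $\mathbb E\|\mu_n'^\Delta-\mu_n\|$ after adding $\kappa_0e^{-c_0(n-1)}$.*

**Corollary 5.3.** *Let $Q$ be pseudo–mixing, and write $\varepsilon=\varepsilon(D(\Delta))$. As $\Delta\to\infty$:*

*(i) $\mathcal E(\Delta)=O\big(\alpha(\Delta)\,(1+\log(1/\varepsilon))\big)$.*

*(ii) Under A3, $\mathcal E(\Delta)=O\big(\alpha(\Delta)\log(2+\log(1/\varepsilon))\big)$.*

*(iii) If $D(\Delta)=O(\Delta)$ and $\alpha(\Delta)=o(\Delta^{-1}\log\Delta)$, then $\mathcal E(\Delta)\to0$.*

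The conditions in (iii) do not involve the signal. They hold, for instance, if $h$ has a Lipschitz inverse and $\mathbb E|V_1|<\infty$. Section 6 shows that the tail condition cannot be weakened. It disappears, however, if the likelihood is truncated less often.

**Theorem 5.4.** *Let $\Delta\in[r_0,\infty)$, and let $S\ge64\,T(\Delta)+\kappa_2$ be an integer. Take $\Delta_k=\Delta$ if $S$ divides $k$, and $\Delta_k=\infty$ otherwise. Then*
$$\sup_n\mathbb E\|\mu_n^\Delta-\mu_n\|\le5\,\alpha(\Delta).$$

Suppose that A1 and A2 hold and that no observation is skipped. By Lemma 2.2, this error is at least $2\alpha(\Delta)$, and
$$\|\mu_n^\Delta-\mu_n'^\Delta\|\le2\,(1-\varepsilon^2)^{\lfloor(n-1)/S\rfloor},$$
where one can take $S=O(1+\log(1/\varepsilon))$. Both requirements of robustification in [12], exponential stability and uniform approximation, are therefore met without A3. The price is a logarithmic factor in the contraction rate.

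**Theorem 5.5.** *If the levels are finite and $\sum_k\alpha(\Delta_k)<\infty$, then for any initial law $\mu'_0$,*
$$\lim_{n\to\infty}\|\mu_n'^\Delta-\mu_n\|=0\qquad\text{a.s.}$$

For comparison, [12, Theorem 5.6] requires both $\sum_k\varepsilon^2(D(\Delta_k))=\infty$ and $\sum_k\alpha(\Delta_{k-1})/\varepsilon^4(D(\Delta_k))<\infty$.

The link with Section 4 is the following lemma. For an event $G$ of positive probability, let $\mu_n^G$ be the conditional law of $X_n$ given $Y_{1:n}$ under $\mathbb P[\,\cdot\mid G]$.

**Lemma 5.6.** *Let $1\le l\le n$, with $\Delta_l,\dots,\Delta_n\ge r_0$. Let $G$ be the intersection of an event of $\sigma(V_{1:l-1})$ with the event that $[l,n]$ contains no outlier, and assume $\mathbb P[G]>0$. Then*
$$\mathbb E\big[\,\|\mu_n'^\Delta-\mu_n^G\|\mid G\,\big]\le\varphi_{\Delta_l}(n-l).$$

**Proof of Lemma 5.6.** We may assume $\Delta_l<\infty$. Since the measures $Q(x,\cdot)$ are equivalent, $Y_i$ is skipped exactly when it falls in the set
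$$\Big\{y:\int_{C(y,\Delta_i)}g(y-h(z))\,Q(x,dz)=0\Big\},$$
which does not depend on $x$. The integral is the density of $Y_i$ on the event $\{|V_i|\le\Delta_i\}$, given $X_{i-1}=x$. So a.s. only outliers are skipped. On $G$, the set $C_l$ therefore carries $\nu=\mu_l'^\Delta$ and contains $X_l$. Its diameter is at most $D(\Delta_l)$.

Work under $\mathbb P[\,\cdot\mid G]$ and condition on $(X_{0:l},Y_{1:l})$. The next $n-l$ steps follow the auxiliary model started from $X_l$, with noise densities proportional to $g(v)\mathbf 1_{(|v|\le\Delta_i)}$. These densities satisfy (4). In that model $\mu_n'^\Delta=\pi^\nu_{n-l}$, while $\pi_{n-l}^{X_l}$ is the law of $X_n$ given $(X_{0:l},Y_{1:n})$. The conditional expectation of the latter given $Y_{1:n}$ is $\mu_n^G$. Since $\mu_n'^\Delta$ is a function of $Y_{1:n}$, Jensen's inequality and Proposition 4.1 give
$$\mathbb E\big[\,\|\mu_n'^\Delta-\mu_n^G\|\mid G\,\big]\le\mathbb E\big[\,\|\pi_{n-l}^\nu-\pi_{n-l}^{X_l}\|\mid G\,\big]\le\varphi_{\Delta_l}(n-l).\qquad\square$$

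**Proof of Proposition 5.1.** Let $G_k$ be the event that $k$ is the last outlier in $[1,n]$, and $G_0$ the event that there is none. Ignoring null events, $\mu_n=\sum_{k=0}^n\mathbb P[G_k\mid Y_{1:n}]\,\mu_n^{G_k}$. By convexity,
$$\mathbb E\|\mu_n'^\Delta-\mu_n\|\le\sum_{k=0}^n\mathbb P[G_k]\ \mathbb E\big[\,\|\mu_n'^\Delta-\mu_n^{G_k}\|\mid G_k\,\big].$$
Lemma 5.6 applies to $G_k$ with any $l\in(k,n]$, so the last expectation is at most $\delta_{k,n}$. For $k\ge1$ we have $\mathbb P[G_k]\le\alpha(\Delta_k)$. If $\mu_0'=\mu_0$, the term $k=0$ vanishes, because $\mu_n^{G_0}=\mu_n^\Delta$ on $G_0$ by the Bayes formula. □

**Proof of Theorem 5.2 and Corollary 5.3.** Choosing $l=k+1$ gives $\delta_{0,n}\le\varphi_\Delta(n-1)$ and
$$\sum_{k=1}^n\delta_{k,n}\le2+\sum_{t\ge0}\varphi_\Delta(t)\le128\,T(\Delta)+4+\frac{\kappa_0}{1-e^{-c_0}}.$$
This proves the theorem. The three parts of the corollary follow from the three parts of Lemma 3.5. For (i) and (ii) use the first profile of Example 3.2; under A3 it satisfies $L(r)\le A(r)/2$ for large $r$. For (iii) use the linear profile. □

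**Proof of Theorem 5.4.** Only multiples $k$ of $S$ contribute in Proposition 5.1. At most two of them satisfy $0\le n-k<2S$, and for these we use $\delta_{k,n}\le2$. For the others choose $l=k+S$, so that $n-l\ge S$. The error is then at most
$$\Big(4+\sum_{t\ge S}\kappa_0e^{-c_0t}\Big)\,\alpha(\Delta),$$
and the sum is at most 1 if $\kappa_2$ is large enough. □

**Proof of Theorem 5.5.** Let $l$ be large enough that $\sum_{k\ge l}\alpha(\Delta_k)<1/16$. Then $\Delta_k\ge r_0$ for $k\ge l$. Let $G$ be the event that $[l,\infty)$ contains no outlier. The noises after time $n$ are independent of $(X_{0:n},V_{1:n})$, so the bound of Lemma 5.6 holds for this $G$ and every $n\ge l$. That bound is summable in $n$, hence $\|\mu_n'^\Delta-\mu_n^G\|\to0$ a.s. on $G$.

Next, $\mu_n\ge\mathbb P[G\mid Y_{1:n}]\,\mu_n^G$, so $\|\mu_n-\mu_n^G\|\le2\,\mathbb P[G^c\mid Y_{1:n}]$. By martingale convergence,
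$$\limsup_n\|\mu_n'^\Delta-\mu_n\|\le2\,\mathbf 1_{G^c}+2\,\mathbb P[G^c\mid Y_{1:\infty}]\qquad\text{a.s.}$$
The left side does not depend on $l$. The right side has expectation at most $4\sum_{k\ge l}\alpha(\Delta_k)$, which tends to 0. □

**Example 5.7.** Let $X_n=f(X_{n-1})+W_n$, where $f$ is $a$–Lipschitz and $h$ has a $b$–Lipschitz inverse. In [12, Example 5.8], the noises $W_n$ and $V_n$ are two–sided exponential with scales $\sigma$ and $s$. Uniform convergence is obtained there for $\sigma/s>8ab$, and almost sure convergence for $\sigma/s>12ab$.

Here $L(r)=O(r)$ and $A(r)=r/s$. Hence, for all values of the parameters,
$$2e^{-\Delta/s}\le\mathcal E(\Delta)=O(e^{-\Delta/s}\log\Delta),$$
and almost sure convergence holds whenever $\Delta_k\ge c\,s\log k$ with $c>1$. If both noises are Gaussian, Lemma 3.5(ii) gives $\mathcal E(\Delta)=O(\alpha(\Delta)\log\Delta)$, again for all values of the parameters.

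**Remark 5.8.** The improvement passes to the robust adapted particle filter $\mu_n^{\Delta,N}$ of [12], with $N$ particles. Under A1, A2 and A4, [12, Theorem 3.6 and Proposition 7.3] give
$$\mathbb E|\langle\mu_n^{\Delta,N}-\mu_n^\Delta,\phi\rangle|\le7\,\varepsilon^{-6}N^{-1/2}\qquad\text{for all $n$ and }|\phi|\le1.$$
Its uniform convergence to the optimal filter, as $N\to\infty$ and then $\Delta\to\infty$, therefore holds with A3 replaced by $\alpha(\Delta)T(\Delta)\to0$.

## 6 Sharpness of the bounds

We show that the order $\alpha(\Delta)T(\Delta)$ is attained both for heavy and for light tails. We do not claim that it is the exact order in every individual model. In this section the signal and the observations are real, $h(x)=x$, and $\asymp$ means equality up to constant factors for large arguments.

Let $f$ be the continuous odd function that equals $2x$ on $[0,\frac12]$ and, for each $a\in\{1,8,8^2,\dots\}$, equals $a$ on $[a/2,2a]$ and is affine on $[2a,4a]$. It is nondecreasing and Lipschitz, and has an attracting fixed point at every scale. For $p\ge1$, consider the signal
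$$X_n=f(X_{n-1})+W_n,\qquad X_0=0,\qquad W_n\text{ i.i.d. with density }q(w)\propto e^{-|w|^p}.\tag{6}$$
In the next two statements, $g$ is bounded, even, and nonincreasing on $[0,\infty)$.

**Proposition 6.1.** *For each $K\ge1$ there is $c>0$ such that the signal (6) satisfies*
$$\mathcal E(\Delta)\ge c\,\min\Big(1,\ \alpha(2\Delta)\,\frac{\Delta^p}{\log\Delta}\Big)$$
*for every sufficiently large $\Delta$ with $g(\Delta)\ge\Delta^{-K}$ and $\alpha(\Delta/4)\le K\alpha(2\Delta)$.*

**Theorem 6.2.** *For $p\ge1$, the following are equivalent.*

*(a) $\alpha(\Delta)=o(\Delta^{-p}\log\Delta)$.*

*(b) $\mathcal E(\Delta)\to0$ for every weakly pseudo–mixing signal with $\Lambda(D)=O(1+D^p)$.*

*(c) $\mathcal E(\Delta)\to0$ for the signal (6).*

*If $g(v)\asymp|v|^{-1-\beta}$ with $\beta>0$, then the signal (6) satisfies $\mathcal E(\Delta)\asymp\min(1,\Delta^{p-\beta}/\log\Delta)$.*

For $p=1$ the signal (6) is pseudo–mixing, and (b) covers all pseudo–mixing signals. Condition (a) is then the exact replacement for A3 as a condition on the noise. Cauchy noise just satisfies it, with worst error of order $1/\log\Delta$, and any tail index $\beta<1$ violates it. For Gaussian signal noise the critical index is $\beta=2$.

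**Theorem 6.3.** *Let $X_n=aX_{n-1}+W_n$ with $a\ne0$, where $W_n$ and $V_n$ are centred Gaussian with variances $\sigma^2,s^2>0$. Let $\mu_0=\mathcal N(0,P)$, where $P$ is the steady–state variance of the Kalman filter. Then $\mathcal E(\Delta)\asymp\alpha(\Delta)\log\Delta$.*

**Proof of Proposition 6.1.** All estimates are for large $\Delta$. No observation is skipped, since $q>0$ and $g>0$ near the origin. Let $a$ be the power of 8 in $(\Delta/16,\Delta/2]$, and put
$$B=[a/2,\infty),\qquad I=[a-1,a],\qquad n=\Big\lfloor\frac{(\Delta/64)^p}{(2K+2)\log\Delta}\Big\rfloor.$$
We show that one large outlier traps the robust filter in $B$ until time $n$, while the signal stays outside $B$.

Let $\Omega_0=\{|W_i|\le a/8\text{ for all }i\le n\}$. Then $\mathbb P[\Omega_0^c]$ decays faster than any power of $\Delta$. Since $|f|\le a/8$ on $[-a/4,a/4]$, on $\Omega_0$ we have $|X_i|\le a/4$ for all $i\le n$. In particular, $\mathbb E[\mu_n(B)]\le\mathbb P[\Omega_0^c]$.

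For $1\le k\le n$, consider the disjoint events
$$\Omega_k=\Omega_0\cap\{V_k>2\Delta,\ \ |V_i|\le\Delta/4\text{ for }k<i\le n\}.$$
On $\Omega_k$ we have $C_k\subset B$. Moreover, for $k<i\le n$ and $z\in I$, we have $|Y_i-z|\le\Delta$, so $\Psi_i^\Delta(z)\ge\Delta^{-K}$.

For $x\in B$, put $u=f(x)-a+1\ge1$. Then $Q(x,I)\ge q(u)$. Since $(u+v)^p\ge u^p+v^p$ for $v\ge0$,
$$Q(x,B^c)=\int_{a/2-1}^\infty q(u+v)\,dv\le q(u)\int_{a/2-1}^\infty e^{-v^p}dv\le e^{-(\Delta/64)^p}\,Q(x,I).$$
For $x\in I$ we have $f(x)=a$, so $Q(x,I)\ge q(1)$.

Now $\mu_n^\Delta$ is the last marginal of the path law proportional to
$$\mu_k^\Delta(dx_k)\prod_{i=k+1}^nQ(x_{i-1},dx_i)\,\Psi_i^\Delta(x_i).$$
Work on $\Omega_k$, and condition this law on $x_{i-1}=x\in B$. Bounding the normalizing constant from below by the paths that stay in $I$ from time $i$ on, we find that $x_i\notin B$ has probability at most
$$\frac{Q(x,B^c)\,\|g\|_\infty^{\,n-i+1}}{Q(x,I)\,q(1)^{n-i}\,\Delta^{-K(n-i+1)}}\le e^{-(\Delta/64)^p}\,\Delta^{(K+1)n}\le e^{-\frac12(\Delta/64)^p}.$$
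Since $x_k\in B$, a union bound over $i$ gives $\mu_n^\Delta(B)\ge\frac12$ on $\Omega_k$. Using $\mathbb P[\Omega_0]\ge\frac12$, and $\sum_{j=0}^{n-1}(1-b)^j\ge\frac12\min(n,1/b)$ for $0<b\le1$, we obtain
$$\mathbb E[\mu_n^\Delta(B)]\ge\frac{\alpha(2\Delta)}8\sum_{j=0}^{n-1}\big(1-\alpha(\Delta/4)\big)^j\ge\frac1{16}\min\Big(n\,\alpha(2\Delta),\ \frac1K\Big).$$
Finally, $K\alpha(2\Delta)\ge\alpha(\Delta/4)\ge g(\Delta)\ge\Delta^{-K}$, so $\mathbb E[\mu_n(B)]$ is negligible in comparison. □

**Proof of Theorem 6.2.** Here $D(r)=2r$. Theorem 5.2 and Lemma 3.5(iii) show that (a) implies (b). Example 3.3 shows that (b) implies (c). The last assertion of the theorem follows from the same upper bound and Proposition 6.1.

Suppose that (a) fails. Put $\psi(r)=r^p\alpha(r)/\log r$. There are $c_1>0$ and arbitrarily large $r$ with $\psi(r)\ge2c_1$. From each such $r$ we construct a level to which Proposition 6.1 applies.

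Choose $s$ with $\alpha(s)=\alpha(r)/2$. For large $r$, the mass $\alpha(r)/2$ of $\{r<|v|\le s\}$ exceeds $\int_{|v|>r}|v|^{-p-2}dv$. So some $r'\in(r,s]$ satisfies $g(r')\ge r'^{-p-2}$. Since $\alpha(r')\ge\alpha(r)/2$, it also satisfies $\psi(r')\ge c_1$.

Let $u$ maximize $u^{2p}\alpha(u)$ over $[0,r']$. Then $u^{2p}\ge r'^{2p}\alpha(r')\ge r'^p$, so $u\ge\sqrt{r'}$. By maximality, and by the monotonicity of $g$,
$$\alpha(u/8)\le64^p\alpha(u),\qquad\psi(u)\ge\psi(r')\ge c_1,\qquad g(u/2)\ge g(r')\ge u^{-2p-4}.$$
Proposition 6.1 therefore applies to $\Delta=u/2$ with $K=64^p$, and gives $\mathcal E(\Delta)\ge c\min(1,2^{-p}c_1)$. These levels are arbitrarily large, so (c) fails. □

**Proof of Theorem 6.3.** The upper bound is in Example 5.7. For the lower bound, write $\alpha=\alpha(\Delta)$. We have $\mu_n=\mathcal N(m_n,P)$. With the Kalman gain $\kappa\in(0,1)$ and $\rho=a(1-\kappa)$, the error $U_n=X_n-m_n$ satisfies
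$$U_n=\rho\,U_{n-1}+(1-\kappa)W_n-\kappa V_n.$$
Its variance is constant and equal to $P$, so $0<|\rho|<1$.

Let $n$ be the largest integer with $\kappa|\rho|^n\Delta\ge2\log\Delta$, so that $n\asymp\log\Delta$. Put $B=\{x:|x-m_n|>\log\Delta\}$. The number $\zeta=\mu_n(B)$ is deterministic and tends to 0 as $\Delta\to\infty$. Let $G$ be the event that $[1,n]$ contains an outlier, and let $\omega=\mathbb P[G\mid Y_{1:n}]$.

For each $k\le n$, $U_n$ is the sum of $-\kappa\rho^{n-k}V_k$ and an independent centred Gaussian variable of variance at most $P$. Hence $\mathbb P[X_n\in B,\ |V_k|>\Delta]\ge(1-\zeta)\alpha$. By Bonferroni's inequality,
$$\mathbb P[X_n\in B,\ G]\ge n\alpha\,(1-\zeta-n\alpha).$$
By the Bayes formula,
$$\mu_n(B)=(1-\omega)\,\mu_n^\Delta(B)+\mathbb P[X_n\in B,\ G\mid Y_{1:n}].$$
In particular $\mu_n^\Delta(B)\le2\zeta$ when $\omega\le\frac12$. Since $\mathbb E[\omega]\le n\alpha$,
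$$\tfrac12\,\mathcal E(\Delta)\ge\mathbb P[X_n\in B,\ G]-\mathbb E[\omega\,\mu_n^\Delta(B)]\ge n\alpha\,(1-3\zeta-n\alpha)-\mathbb P[\omega>\tfrac12].$$

It remains to show that $\mathbb P[\omega>\frac12]=o(\alpha)$. Given $Y_{1:n}$, the noise $V_k$ is Gaussian, with mean $\hat V_k$ say. Its conditional variance is at most $s^2$. Conditioning further on $X_{k-1}$ and $X_{k+1}$ shows that this variance is at least
$$v=\big(s^{-2}+(1+a^2)\sigma^{-2}\big)^{-1}.$$
So $\hat V_k$ is centred Gaussian with variance at most $s^2-v$. Choose $\lambda\in(0,1)$ with $\lambda^2>1-v/s^2$. If $|\hat V_k|\le\lambda\Delta$ for all $k\le n$, then for large $\Delta$ we have $\omega\le2n\,e^{-(1-\lambda)^2\Delta^2/(2s^2)}<\frac12$. Therefore
$$\mathbb P[\omega>\tfrac12]\le2n\,\exp\Big(-\frac{\lambda^2\Delta^2}{2(s^2-v)}\Big)=o(\alpha).\qquad\square$$

**Remark 6.4.** The summability condition of Theorem 5.5 cannot be relaxed in general, even for mixing signals. Let the $X_n$ be i.i.d. with density $\frac12e^{-|x|}$, and let the noise be Cauchy. Let $\Delta_n\to\infty$ with $\sum_n\alpha(\Delta_n)=\infty$, that is, $\sum_n1/\Delta_n=\infty$. The $Y_n$ are i.i.d. with density at least $c/(1+y^2)$, so a.s. $|Y_n|>2\Delta_n$ infinitely often. Along these times $C_n\subset\{|x|\ge|Y_n|/2\}$, and
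$$\mu_n(C_n)=O\big((1+Y_n^2)\,e^{-|Y_n|/2}\big)\to0.$$
Hence $\limsup_n\|\mu_n^\Delta-\mu_n\|=2$ a.s.

## References

[1] R. Atar and O. Zeitouni. Exponential stability for nonlinear filtering. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 33(6):697–725, 1997.

[2] D. Crisan and K. Heine. Stability of the discrete time filter in terms of the tails of noise distributions. *Journal of the London Mathematical Society*, 78(2):441–458, 2008.

[3] D. Crisan, A. López-Yela, and J. Míguez. Stable approximation schemes for optimal filters. *SIAM/ASA Journal on Uncertainty Quantification*, 8(1), 2020. arXiv:1809.00301.

[4] P. Del Moral and M. Gerber. A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587, 2026.

[5] P. Del Moral and A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 37(2):155–194, 2001.

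[6] R. Douc, G. Fort, E. Moulines, and P. Priouret. Forgetting the initial distribution for hidden Markov models. *Stochastic Processes and their Applications*, 119(4):1235–1256, 2009.

[7] R. Douc, E. Gassiat, B. Landelle, and E. Moulines. Forgetting of the initial distribution for nonergodic hidden Markov chains. *The Annals of Applied Probability*, 20(5):1638–1662, 2010.

[8] F. González, Ö. D. Akyildiz, D. Crisan, and J. Míguez. An operator-theoretic analysis of nonlinear filtering under model misspecification. arXiv:2607.11378, 2026.

[9] K. Heine and D. Crisan. Uniform approximations of discrete-time filters. *Advances in Applied Probability*, 40(4):979–1001, 2008.

[10] M. L. Kleptsyna and A. Yu. Veretennikov. On discrete time ergodic filters with wrong initial data. *Probability Theory and Related Fields*, 141:411–444, 2008.

[11] M. L. Kleptsyna and A. Yu. Veretennikov. On robustness of discrete time optimal filters. *Mathematical Methods of Statistics*, 25(3):207–218, 2016.

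[12] F. Le Gland and N. Oudjane. A robustification approach to stability and to uniform particle approximation of nonlinear filters: the example of pseudo–mixing signals. Rapport de Recherche 4431, INRIA, March 2002.

[13] N. Oudjane and S. Rubenthaler. Stability and uniform particle approximation of nonlinear filters in case of non ergodic signals. *Stochastic Analysis and Applications*, 23(3):421–448, 2005.

[14] R. van Handel. Discrete time nonlinear filters with informative observations are stable. *Electronic Communications in Probability*, 13:562–575, 2008.
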